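# Gradient Balancing Attains Optimal, Dimension-Free Rates with Small Epoch Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen data order can improve the rate of SGD on strongly convex finite sums from $1/T$ to $1/T^2$, where $T=nK$ for $K$ epochs over $n$ components. For implementable ordering rules, this was known only when $K$ exceeds the condition number $\kappa$. Kim, Cha and Yun (2025) asked for a practical method that is provably fast when $K\ll\kappa$. We show that the pair version of Gradient Balancing (GraB) is such a method. It uses no extra gradients, and with convex components it achieves the rate $\tilde O(\tau G^2/(\mu^2T^2))$, where $\tau$ bounds the trace of each component's curvature. The number of epochs need only be logarithmic, provided $T$ is large enough for this rate to beat with-replacement SGD. The bound contains no explicit dimension, and it is optimal when $\tau$ is comparable to the smoothness constant, as it is for ill-conditioned linear models. Nonconvex components cost a further factor $\kappa$, which is also necessary. Finally, for nonconvex objectives, we give an ordering rule with logarithmic overhead that attains the rate $\tilde O((d/T)^{2/3})$ in dimension $d$, even in a single epoch.

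## 1. Introduction

Consider the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).$$
*With-replacement* SGD draws an independent index at every step. *Permutation-based* SGD visits each component once per epoch and is free to choose the order. Random Reshuffling (RR) chooses it uniformly at random. GraB (Lu et al., 2022) builds it from the previous epoch's gradients, so that gradient errors cancel along the epoch.

The guarantees for GraB require $K\gtrsim\kappa$, whereas large problems are usually ill-conditioned and allow few passes. In this *small epoch regime*, RR is no faster than with-replacement SGD in the worst case (Safran and Shamir, 2021), and a bad order can be exponentially slower (Kim et al., 2025).

Kim et al. also showed that a fast order exists when all components are strongly convex. Their order is computed from the unknown minimizer, and its guarantee exceeds the known lower bound by a factor of about $d\kappa$. They left open whether a practical method can be fast in this regime, and whether it can reach the lower-bound rate. We show that both are possible.

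### 1.1 Summary of Contributions

| Components | Method | Rate | Requirement |
|---|---|---|---|
| Convex | With-replacement SGD | $G^2/(\mu T)$ | $T\gtrsim\kappa$ |
| Any | GraB (Lu et al.) | $dL^2G^2/(\mu^3T^2)$ | $K\gtrsim\kappa$ |
| Strongly convex | Herding at Optimum (Kim et al.) | $dL^2G^2/(\mu^3T^2)$ | $T\gtrsim\kappa$, $x^*$ known |
| Convex | **GraB, Theorem 3.2** | $\tau G^2/(\mu^2T^2)$ | $K\gtrsim1$, $T\gtrsim\tau/\mu$ |
| Convex | Lower bound, Theorem 3.1 | $LG^2/(\mu^2T^2)$ | $T\ge\kappa$ |
| Any | **GraB, Theorem 3.2** | $L\tau G^2/(\mu^3T^2)$ | $K\gtrsim1$, $T\gtrsim\kappa\tau/\mu$ |
| Any | Lower bound, Theorem 3.1 | $L^2G^2/(\mu^3T^2)$ | $T\ge\kappa^2$ |

*Table 1. Rates for $\mu$-strongly convex $F$ with $L$-smooth components, up to logarithms. One can always take $\tau\le dL$. The earlier rates bound the final optimality gap. The new rates bound the mean gap over the second half of the run.*

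- In Section 3, we remove the large epoch requirement from GraB. The step size may be of order $1/\tau$, up to logarithms, in place of $1/(nL)$. With nonconvex components it may be of order $1/(\kappa\tau)$.
- The same analysis replaces $dL$ by a trace. For regularized linear models, the rate is $(\kappa+\min\{d,n\})G^2/(\mu T^2)$.
- In Section 4, we drop convexity altogether and obtain acceleration from ordering within one epoch.

## 2. Preliminaries

The letters $C$ and $c$ denote positive universal constants that may change from line to line. The symbols $\lesssim$ and $\gtrsim$ also hide logarithmic factors.

We take $n=2^\ell\ge8$. In Section 3, other values of $n$ can be handled by adding zero components. Steps on these components do nothing, and $F$ changes by a constant factor.

In epoch $k$, the order is a bijection $\sigma_k:\{0,\dots,n-1\}\to[n]$, and
$$x^k_{t+1}=x^k_t-\eta\nabla f_{\sigma_k(t)}(x^k_t),\qquad x^{k+1}_0=x^k_n .$$
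We also number all iterates consecutively as $x_0,\dots,x_T$.

### 2.1 Definitions and Assumptions

**Assumption 2.1 (Trace Smoothness).** There are matrices $0\preceq M_i\preceq LI$ with $\operatorname{tr}M_i\le\tau$ such that, writing $\|u\|_i^2=u^\top M_iu$,
$$|\langle\nabla f_i(x)-\nabla f_i(y),u\rangle|\le\|x-y\|_i\,\|u\|_i\qquad\text{for all }x,y,u.$$

For twice differentiable components, this says $-M_i\preceq\nabla^2f_i\preceq M_i$. Every $L$-smooth family satisfies it with $M_i=LI$ and $\tau=dL$, so no smooth problem is excluded.

**Assumption 2.2 (Strong Convexity and Gradients at the Optimum).** $F$ is $\mu$-strongly convex with minimizer $x^*$, and $\|\nabla f_i(x^*)\|\le G$ for all $i$.

Set $\kappa=L/\mu$ and $\Delta(x)=F(x)-F(x^*)$. We measure performance by the *tail gap*
$$\bar\Delta=\frac2T\sum_{t=T/2}^{T-1}\Delta(x_t).$$
This is the expected gap when the run is stopped at a uniformly random time in its second half. By convexity, it also bounds the gap of the tail-averaged iterate.

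### 2.2 Algorithms

**The self-balancing walk** (Alweiss et al., 2021). Fix $\Lambda\ge1$. The walk receives vectors $v_0,\dots,v_{m-1}$ of norm at most $2G$ and starts at $w_0=0$. At step $j$ it draws $\epsilon_j\in\{\pm1\}$ with conditional mean
$$-\langle w_j,v_j\rangle/(16\Lambda G^2),$$
truncated to $[-1,1]$ if necessary. It then sets $w_{j+1}=w_j+\epsilon_jv_j$.

**Algorithm 1 (Pair GraB).** Draw $\sigma_1$ uniformly. In each epoch $k$, start a new walk and do the following for $j=0,\dots,n/2-1$.

1. Take the two SGD steps with indices $a=\sigma_k(2j)$ and $b=\sigma_k(2j+1)$.
2. Project $\nabla f_a(x^k_{2j})-\nabla f_b(x^k_{2j+1})$ onto the centered ball of radius $2G$. Pass the result $v_j$ to the walk.
3. Set $(\sigma_{k+1}(j),\sigma_{k+1}(n-1-j))$ to $(a,b)$ if $\epsilon_j=1$, and to $(b,a)$ otherwise.

Apart from the projection and the scaling, this is the single-worker algorithm of Cooper et al. (2023). Its reordering rule comes from Harvey and Samadi (2014). The projection affects only the signs, so the updates are plain SGD. The algorithm stores $O(1)$ vectors and two permutations.

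**Lemma 2.3.** *For fixed inputs, the walk truncates with probability at most $2me^{-2\Lambda}$. Let $X$ be one of the vectors $w_j/(2G)$, or the sign vector $(\epsilon_0,\dots,\epsilon_{m-1})$. For every fixed matrix $A$ and every $\nu>0$,*
$$\Pr\big(\text{no truncation, and }\|AX\|^2>16\Lambda\nu\|A\|_F^2\big)\le2e^{-\nu}.$$

The proof is in Appendix D. It combines the analysis of Alweiss et al. and Dwivedi and Mackey (2024) with an augmentation device from experimental design (Harshaw et al., 2024; Arbour et al., 2022).

### 2.3 What Was Known Before?

**Chosen orders.** Lu et al. (2022) and Cooper et al. (2023) proved $1/T^2$ rates for GraB and its pair version. Carrell et al. (2025) replaced the dimension by an approximate rank of the gradients. To our knowledge, all such analyses take $\eta=O(1/(nL))$.

Cha et al. (2023) proved the lower bound $LG^2/(\mu^2T^2)$ for arbitrary permutations and weighted averages of end-of-epoch iterates. With nonconvex components they obtained $L^2G^2/(\mu^3T^2)$, for large $K$ only.

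**Small epoch counts.** Safran and Shamir (2021) proved the lower bound $G^2/(\mu T)$ for RR when $K\lesssim\kappa$. Liu (2026) showed that RR is never worse than with-replacement SGD on smooth convex problems, for step sizes up to order $1/L$. Chen and Zhang (2026) study its last iterate at large step sizes. Koloskova et al. (2024) allow large steps for general orders on nonconvex problems. The closest result to ours is Theorem 3.7 of Kim et al. (2025), described above.

### 2.4 Why Did GraB Seem to Need Many Epochs?

GraB balances stale gradients. Earlier proofs add up the $n$ staleness errors by the triangle inequality, which forces $\eta\lesssim1/(nL)$. Progress requires $\eta\gtrsim1/(\mu T)$, and the two conditions together give $K\gtrsim\kappa$. Three observations avoid this conflict.

First, the signs are sub-Gaussian, so staleness errors add like independent noise. Their variance is proportional to the optimality gap, much as in SVRG (Johnson and Zhang, 2013).

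Second, the balanced part of the noise is small *in each fixed direction*. Its cost is therefore governed by the trace of the curvature.

Third, $\log_2n$ rounds of reordering mix positions like a Thorp (1973) shuffle. This lets us replace sampled losses by the full loss, uniformly over all paths of small quadratic variation. The quadratic variation of the actual path is in turn controlled by its optimality gap.

## 3. GraB in the Small Epoch Regime

### 3.1 Convergence Analysis of GraB

We begin with the limits on what any order can achieve.

**Theorem 3.1.** *Let $\kappa\ge2$. In each case below, there is a problem satisfying Assumptions 2.1 and 2.2 with $\tau\le4L$, and an initial point, such that the bound holds for every constant step size and every sequence of indices.*

1. *If $T\ge\kappa$, then $\bar\Delta\ge cLG^2/(\mu^2T^2)$, with strongly convex components.*
2. *If $T\ge\kappa^2$, then $\bar\Delta\ge cL^2G^2/(\mu^3T^2)$, with nonconvex components.*

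The proof is in Appendix A. Part 1 adapts the argument of Cha et al. (2023) to the tail gap. Part 2 needs no lower bound on $K$ itself.

The main theorem shows that Algorithm 1 reaches both limits.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\theta=1$ if all components are convex, and $\theta=\kappa$ otherwise. For $\delta\in(0,1)$ and $D\ge\|x_0-x^*\|$, set*
$$\Lambda=\log\Big(\frac{4T}{\delta}\Big(1+\frac{\mu D}{G}\Big)\Big),\qquad\eta=\frac{128\Lambda}{\mu T}.$$
*If $K\ge64\Lambda$ and $T\ge C\Lambda^{13}\theta\tau/\mu$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\bar\Delta+\mu\|x_T-x^*\|^2\le C\Lambda^4\,\frac{\theta\tau G^2}{\mu^2n^2K^2}.$$

The proof is in Appendix B. We have not optimized the powers of $\Lambda$.

Conditioning constrains only the total number of steps. Up to logarithms, the condition $T\gtrsim\theta\tau/\mu$ says exactly that the bound is below the with-replacement rate $G^2/(\mu T)$. When $\tau=O(L)$, the bound on $\bar\Delta$ matches Theorem 3.1 in all of $n,K,L,\mu$ and $G$. This can happen in arbitrarily high dimension.

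**Corollary 3.3 (Linear Models).** *Let $f_i(x)=\phi_i(\langle a_i,x\rangle)+\frac\mu2\|x\|^2$, where $\|a_i\|\le1$ and each $\phi_i$ is convex and $(L-\mu)$-smooth. Suppose $\|\nabla f_i(x^*)\|\le G$ and $x_0=0$. If $K\gtrsim1+\kappa/n$, then with high probability*
$$\bar\Delta+\mu\|x_T-x^*\|^2\lesssim\frac{(\kappa+\min\{d,n\})\,G^2}{\mu n^2K^2}.$$

*Proof.* The minimizer and all iterates lie in the span of the $a_i$. On this span, take $M_i=(L-\mu)a_ia_i^\top+\mu I$. Its trace is at most $L+\mu\min\{d,n\}$. ∎

The corollary covers ridge and logistic regression and their kernel versions. If $\kappa\ge\min\{d,n\}$, the rate is $LG^2/(\mu^2T^2)$, with no assumption on the rank of the data.

### 3.2 Comparison with Other Methods

**Random orders.** With convex components and $K\lesssim\kappa$, Theorem 3.2 improves on the worst-case rates of RR and with-replacement SGD by a factor of $\mu T/\tau$, up to logarithms.

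**Herding at Optimum.** Kim et al. prove $\|x_T-x^*\|^2\lesssim dLG^2/(\mu^3T^2)$ for strongly convex components, given $x^*$. Under its conditions on $K$ and $T$, Theorem 3.2 gives the same final-iterate bound with $\tau$ in place of $dL$, for merely convex components and without knowing $x^*$. Converting distance into function value loses a factor $\kappa$. Our bound on $\bar\Delta$ avoids that loss.

**Incremental Gradient Descent.** With nonconvex components, Kim et al. construct a two-dimensional problem on which a fixed order can have error exponential in $\kappa/K$. On the same problem, Algorithm 1 has tail gap $\tilde O(L^2G^2/(\mu^3T^2))$ once $K\gtrsim1$ and $T\gtrsim\kappa^2$.

## 4. Nonconvex Objectives in a Single Epoch

Algorithm 1 learns its order from earlier epochs. To accelerate the first epoch, we let the ordering rule evaluate gradients. The rule below halves the data recursively, as thinning algorithms do. It postpones each split until the split is needed.

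**Algorithm 2 (Lazy Halving).** Each epoch is one call to $\mathrm{Halve}([n])$. The procedure $\mathrm{Halve}(S)$ is as follows.

1. If $S=\{i\}$, take an SGD step on $f_i$ and return.
2. Otherwise, split $S$ into pairs $(a_j,b_j)$. Run a new walk on $v_j=\nabla f_{a_j}(x)-\nabla f_{b_j}(x)$, where $x$ is the current iterate.
3. If $\epsilon_j=1$, put $a_j$ in $S_1$ and $b_j$ in $S_2$. Otherwise do the opposite.
4. Call $\mathrm{Halve}(S_1)$, then $\mathrm{Halve}(S_2)$.

Every component is used in exactly one update per epoch. An epoch costs $n(1+\log_2n)$ gradient evaluations. The memory is $O(1)$ vectors and $O(n)$ indices.

**Theorem 4.1.** *Suppose each $f_i$ is $L$-smooth, $\|\nabla f_i(x)-\nabla F(x)\|\le G$ for all $i$ and $x$, and $F(x_0)-\inf F\le\Delta_0$. Let $\eta\le1/(2L)$ and $\Lambda=\log\big(\frac{4T}\delta(1+\frac{\Delta_0}{\eta G^2})\big)$. For every $K\ge1$, with probability at least $1-\delta$, Algorithm 2 satisfies*
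$$\frac1T\sum_{t<T}\|\nabla F(x_t)\|^2\le\frac{4\Delta_0}{\eta T}+C\Lambda^8(\eta LdG)^2 .$$
*For $\eta=\min\{1/(2L),(\Delta_0/(L^2d^2G^2T))^{1/3}\}$, the right side is*
$$\lesssim\frac{L\Delta_0}T+\Big(\frac{L\Delta_0dG}{T}\Big)^{2/3}.$$

The proof is in Appendix C. Earlier nonconvex bounds for GraB contain a term $L\Delta_0/K$, which does not vanish for fixed $K$. Here that term is $n$ times smaller.

To reach gradient norm $\varepsilon\le G$, the theorem needs $T\gtrsim L\Delta_0dG/\varepsilon^3$. With-replacement SGD needs order $L\Delta_0G^2/\varepsilon^4$. So the theorem is an improvement when $\varepsilon\ll G/d$, even after counting the extra gradients.

## 5. Conclusion

Data ordering accelerates SGD long before the number of epochs reaches the condition number. An existing low-cost algorithm achieves this, with a rate governed by the trace of the curvature.

Two questions remain open. For the final iterate, we control the distance to the optimum, but we do not obtain the function gap without an extra factor $\kappa$. We also do not know the best dependence on $d$ in Theorem 4.1.

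## Appendix A. Proof of Theorem 3.1

As in Safran and Shamir (2021), separate coordinates handle separate ranges of $\eta$. Half of the components carry the sign $\epsilon=1$, and the others carry $\epsilon=-1$.

**Part 1.** Take the components $\frac\mu2u^2+\frac L2v^2+\epsilon Gv$. Choose $u_0>0$ so that $\mu u_0^2$ equals the claimed rate. If $\eta\le1/(\mu T)$, then $u_t\ge(1-1/T)^Tu_0\ge u_0/4$ for all $t\le T$, which suffices.

For every $\eta$,
$$\eta G=|v_{t+1}-(1-\eta L)v_t|\le(1+\eta L)(|v_t|+|v_{t+1}|).$$
Pairing consecutive times gives
$$\bar\Delta\ge cL\Big(\frac{\eta G}{1+\eta L}\Big)^2.\tag{1}$$
If $\eta\ge1/(\mu T)$ and $T\ge\kappa$, the fraction is at least $G/(2\mu T)$.

**Part 2.** Add two coordinates with the terms $\frac\mu2(x^2+y^2)+\epsilon(G-\frac L2x)y$. The components remain $L$-smooth. Their gradients at the optimum have norm $\sqrt2G$, which is absorbed by rescaling $G$.

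The coordinate $u$ handles $\eta\le1/(\mu T)$ as before. For $\eta\ge1/L$, inequality (1) gives $\bar\Delta\ge cG^2/L$, which suffices because $T^2\ge\kappa^3$.

In the remaining range, put $a=\eta\mu\ge1/T$, $s=\eta L/2\le1/2$ and $(X,Y)=\frac L{2G}(x,y)$. One step gives
$$X'=(1-a)X+\epsilon sY,\qquad Y'=(1-a)Y-\epsilon s(1-X).$$
Let $\varphi=2X-X^2+Y^2$, $r=\sqrt{X^2+Y^2}$ and $\psi=r+r^2$, so that $|\varphi|\le2\psi$. Expanding,
$$\varphi'-\varphi=s^2(1-\varphi)-2aX+(2a-a^2)(X^2-Y^2)+2\epsilon saY\ \ge\ s^2-3(a+s^2)\psi .$$

Let $\bar\psi$ be the mean of $\psi$ over the second half of the run. Choose one time among the first $T/8$ times of that half and one among the last $T/8$, both with $\psi\le4\bar\psi$. Summing between them,
$$s^2T/4\le16\bar\psi+\tfrac32T(a+s^2)\bar\psi\le18T(a+s^2)\bar\psi .$$
Hence $\bar\psi\ge c\min\{s^2/a,1\}\ge c\kappa^2/T$. Since $\kappa^2/T\le1$, the mean of $r^2$ is at least $c\kappa^4/T^2$. Finally, $\Delta\ge\frac\mu2(2G/L)^2r^2$. ∎

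## Appendix B. Proof of Theorem 3.2

Translate so that $x^*=0$, and set
$$\xi_i=\nabla f_i(0),\qquad g_i=\nabla f_i-\xi_i,\qquad h_i(x)=f_i(x)-f_i(0)-\langle\xi_i,x\rangle .$$
Then $\sum_i\xi_i=0$ and $\frac1n\sum_ih_i=\Delta$. We use freely that $\mu\le\tau$, $\|u\|_i\le\sqrt\tau\|u\|$ and $\ell\le2\Lambda$. The hypotheses give
$$\lambda:=\frac{\eta\mu n}{32}=\frac{4\Lambda}K\le\frac1{16},\qquad\eta\theta\tau\le c\Lambda^{-12},\tag{2}$$
where $c$ is as small as we need.

The signs of an epoch do not affect that epoch's iterates. We may therefore regard them as drawn after the epoch ends, and apply Lemma 2.3 conditionally on the past. With probability at least $1-\delta/4$, no walk truncates. All failure events below are understood as intersected with this event.

### B.1 Three Lemmas

The lemmas in this subsection are proved in Appendix D. The first lets us treat both cases of the theorem together. Define

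- $p_i(y)=\sqrt{2h_i(y)}$ and $q_i(y,z)=h_i(y)-h_i(z)$, if all components are convex;
- $p_i(y)=\|y\|_i$ and $q_i(y,z)=\langle g_i(y),y-z\rangle$, otherwise.

**Lemma B.1.** *Write $P=p_i(y)+p_i(z)$.*

*(a) $\|g_i(y)\|\le\sqrt\tau\,p_i(y)$ and $|p_i(y)-p_i(y')|\le\|y-y'\|_i$.*

*(b) $\frac1n\sum_ip_i(y)^2\le2\theta\Delta(y)$ and $\frac1n\sum_iq_i(y,z)\ge\Delta(y)-\Delta(z)$.*

*(c) $|q_i(y,z)|\le P^2$. If $\|y-y'\|_i+\|z-z'\|_i\le\gamma$, then $|q_i(y',z')-q_i(y,z)|\le\gamma(2P+\gamma)$.*

*(d) If $\|x-y\|_i\le\gamma$, then $\langle g_i(x),y-z\rangle\ge q_i(y,z)-\gamma(P+\gamma)$.*

For a finite sequence $u$ of vectors, define the seminorm
$$V(u)=\max_{t_0<t_1<\cdots}\Big(\sum_j\|u_{t_{j+1}}-u_{t_j}\|^2\Big)^{1/2}.$$
A *path* is a sequence $u=(u_0,\dots,u_{n-1})$. Let $\mathcal Y(\rho)$ be the set of paths with $\|u_0\|+V(u)\le\rho$. A *time change* of $u$ is a path $(u_{s(t)})_t$ with $s$ nondecreasing and $s(0)=0$. A time change does not increase $V$.

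A *dyadic interval* is a set $I=\{j2^r,\dots,(j+1)2^r-1\}\subseteq\{0,\dots,n-1\}$. If $|I|\ge2$, its left and right halves are $I^-$ and $I^+$, and we put $u[I]=u_{\min I^+}-u_{\min I}$. Then
$$u_t=u_0+\sum_{I:\,t\in I^+}u[I],\qquad\sum_{|I|\ge2}\|u[I]\|^2\le\ell\,V(u)^2.\tag{3}$$
The identity follows by descending the dyadic tree to $t$. The inequality holds because intervals of equal size are disjoint.

For an array $Q(i,t)$ indexed by components and positions, let
$$S_0(Q)=\sum_tQ(\sigma_k(t),t),\qquad\bar S(Q)=\frac1n\sum_{i,t}Q(i,t).$$

**Lemma B.2.** *There is $H=C\Lambda^4$ with the following property. Fix an epoch $k$ and $\rho>0$. Fix the center $\bar x$ to be either $0$ or $x_0^{k-\ell+1}$, where the latter means $x_0$ if $k<\ell$. Except with probability $e^{-3\Lambda}$, the following holds for all $y\in\bar x+\mathcal Y(\rho)$ and all $z\in(\bar x+\mathcal Y(\rho))\cup\{0\}$. The arrays $P(i,t)=p_i(y_t)+p_i(z_t)$ and $Q(i,t)=q_i(y_t,z_t)$ satisfy*
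$$S_0(P^2)\le\Sigma:=2\bar S(P^2)+H^2\tau\rho^2,\qquad|S_0(Q)-\bar S(Q)|\le H\rho\sqrt{\tau\Sigma}.$$

Because this lemma is uniform, we may apply it to paths that depend on $\sigma_k$.

For a sequence $y_0,\dots,y_n$ and a comparator path $z$, define
$$\mathcal L(z)=\sum_{t<n}\big(\|y_{t+1}-z_t\|^2-\|y_t-z_t\|^2\big).$$

**Lemma B.3.** *For every sequence $y_0,\dots,y_n$, there is a time change $z$ of $(y_0,\dots,y_{n-1})$ such that*
$$\sum_{t<n}\Delta(z_t)\le3\sum_{t<n}\Delta(y_t),\qquad V(y_0,\dots,y_n)^2\le8\ell^2\mathcal L(z).$$

Using earlier iterates as comparators follows Shamir and Zhang (2013). The shifted iterates below follow Mishchenko et al. (2020).

### B.2 The Main Argument

**Step 1: Splitting the noise.** Let $\Xi_k(t)=\sum_{s<t}\xi_{\sigma_k(s)}$. In epoch $k$, put
$$v_j^*=\xi_{\sigma_k(2j)}-\xi_{\sigma_k(2j+1)},\qquad\tilde w_j=\sum_{j'<j}\epsilon_{j'}(v^*_{j'}-v_{j'}).$$
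The reordering rule gives, for $0\le j\le n/2$,
$$\Xi_{k+1}(j)=\tfrac12\big(w_j+\tilde w_j+\Xi_k(2j)\big),\qquad\Xi_{k+1}(n-j)=\tfrac12\big(w_j+\tilde w_j-\Xi_k(2j)\big).$$

We split $\Xi_k=B_k+R_k$ accordingly. Start from $B_1=0$ and $R_1=\Xi_1$. Let $B$ follow this recursion with only the input $w_j$, and let $R$ follow it with only the input $\tilde w_j$. Both vanish at $0$ and $n$, so the two formulas agree at $j=n/2$.

Apply Lemma 2.3 with $A=M_i^{1/2}$ and $\nu=C\Lambda$. With probability at least $1-\delta/4$, we have $\|w_j\|_i\le C\Lambda\sqrt\tau G$ for all $i,j$ and all epochs. By induction on $k$,
$$\eta\|B_k(t)\|_i\le\beta:=C\Lambda\eta\sqrt\tau\,G .\tag{4}$$
The same induction gives the deterministic bound $\|B_k(t)\|\le nG$.

For the remainder, write $\zeta_t=R_k(t+1)-R_k(t)$ and define
$$N_k=\sum_{I\text{ dyadic}}\Big\|\sum_{t\in I}\zeta_t\Big\|^2,\qquad\Gamma_k=\sum_{t<n}\|g_{\sigma_k(t)}(x_t^k)\|^2 .$$
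The vector $v_j^*$ lies in the ball onto which we project. Hence $\sum_j\|v_j^*-v_j\|^2\le2\Gamma_k$.

Apply Lemma 2.3 to the signs on each dyadic interval of pair indices. With probability at least $1-\delta/4$, in every epoch the squared dyadic increments of $\tilde w$ sum to at most $C\Lambda^3\Gamma_k$.

In the recursion, each dyadic increment of $R_k$ or $\tilde w$ appears at most twice, with a factor $\pm\frac12$. Therefore $\sqrt{N_{k+1}}\le\sqrt{N_k/2}+\sqrt{C\Lambda^3\Gamma_k}$, and so
$$N_{k+1}\le\tfrac34N_k+C\Lambda^3\Gamma_k,\qquad N_1\le2n^2G^2.\tag{5}$$

**Step 2: An inequality for general comparators.** Fix an epoch $k$ and set $y_t=x_t^k+\eta B_k(t)$. Then $y_0=x_0^k$, $y_n=x_0^{k+1}$, and
$$y_{t+1}=y_t-\eta\big(g_{\sigma_k(t)}(x_t^k)+\zeta_t\big).$$
Let $\mathcal E_k=\sum_{t<n}\Delta(y_t)$ and $V_k=V(y_0,\dots,y_n)$, with $V_k=0$ for $k\le0$. Choose the center and radius as follows:

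- If $\lambda\ell\ge1$, let $\bar x=0$ and $U_k=\|x_0^k\|+V_k$.
- If $\lambda\ell<1$, let $\bar x=x_0^{k-\ell+1}$ and $U_k=\sum_{r=0}^{\ell-1}V_{k-r}$.

In both cases, $(y_t)_{t<n}\in\bar x+\mathcal Y(U_k)$. Put $Z_k=H^2\tau U_k^2+n\beta^2$.

Let $\rho_0=\eta G/\Lambda^3$. With probability at least $1-\delta/4$, the conclusion of Lemma B.2 holds for all $k$ and all $\rho=2^j\rho_0$ with $0\le j<2T$. The total failure probability is now at most $\delta$, and the rest of the proof is deterministic.

This grid of radii is long enough. Since $\eta\tau\le1$, we have $\|x_{t+1}\|\le2\|x_t\|+\eta G$. So in every epoch,
$$\|y_t\|\le2^{T+1}(D+\eta G)\le2^{T+1}e^\Lambda\eta G.$$
Using $T\ge512\Lambda$, it follows that $U_k+\max_t\|y_t\|\le2^{T+1}e^{2\Lambda}\eta G\le2^{2T-1}\rho_0$.

For $0\le m\le\max_t\|y_t\|$, call a path $z$ *admissible with slack $m$* if

- $\sum_t\Delta(z_t)\le3\mathcal E_k$ and $V(z)\le V_k+m$, and
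- either $z=0$ or $z\in\bar x+\mathcal Y(U_k+m)$.

We claim that every such $z$ satisfies
$$\mathcal L(z)\le2\eta\sum_{t<n}\big(\Delta(z_t)-\Delta(y_t)\big)+m^2+\mathrm{Err},\tag{6}$$
where
$$\mathrm{Err}=\frac\eta4\mathcal E_k+\frac{V_k^2}{256\ell^2}+C\eta\theta Z_k+C\ell^3\eta^2N_k .$$

To prove this, let $\rho$ be the smallest grid value that is at least $U_k+m$, and let $Z'=Z_k+H^2\tau m^2$. Then $H^2\tau\rho^2\le CZ'$. Lemma B.1(b) gives $\bar S(P^2)\le16\theta\mathcal E_k$, so $\Sigma\le C(\theta\mathcal E_k+Z')$. By (4), Lemma B.1(b,d) and Lemma B.2,
$$\begin{aligned}\sum_t\langle g_{\sigma_k(t)}(x_t^k),y_t-z_t\rangle&\ge S_0(Q)-\beta\sqrt{nS_0(P^2)}-n\beta^2\\&\ge\sum_t\big(\Delta(y_t)-\Delta(z_t)\big)-C\sqrt{Z'(\theta\mathcal E_k+Z')}.\end{aligned}$$
The case $z=0$, $m=0$, together with Lemma B.1(a), also gives
$$\Gamma_k\le\tau\sum_t\big(p_{\sigma_k(t)}(y_t)+\beta\big)^2\le C\tau(\theta\mathcal E_k+Z_k).\tag{7}$$

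Next, apply (3) to $u=y-z$. Since $\sum_t\zeta_t=0$,
$$\Big|\sum_t\langle\zeta_t,u_t\rangle\Big|=\Big|\sum_{|I|\ge2}\Big\langle\sum_{t\in I^+}\zeta_t,\,u[I]\Big\rangle\Big|\le\sqrt{\ell N_k}\,(2V_k+m).$$

Now expand the squares in $\mathcal L(z)$ and use $\sum_t\|\zeta_t\|^2\le N_k$. This bounds $\mathcal L(z)-2\eta\sum_t(\Delta(z_t)-\Delta(y_t))$ by
$$C\eta\sqrt{Z'(\theta\mathcal E_k+Z')}+2\eta\sqrt{\ell N_k}\,(2V_k+m)+2\eta^2(\Gamma_k+N_k).$$
By the AM–GM inequality, (2) and (7), these three terms are at most, respectively,
$$\frac\eta8\mathcal E_k+C\eta\theta Z_k+\frac{m^2}2,\qquad\frac{V_k^2}{256\ell^2}+\frac{m^2}2+C\ell^3\eta^2N_k,\qquad\frac\eta8\mathcal E_k+\eta Z_k+2\eta^2N_k .$$
This proves (6).

**Step 3: Three comparators.** Taking $z=0$ and $m=0$ gives
$$\|y_n\|^2\le\|y_0\|^2-2\eta\mathcal E_k+\mathrm{Err}.\tag{8}$$

The path from Lemma B.3 is admissible with $m=0$. It gives
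$$V_k^2/(8\ell^2)\le4\eta\mathcal E_k+\mathrm{Err}.\tag{9}$$

For the third comparator, let $t^*<n$ minimize $\|y_t\|$, and put $m=\|y_{t^*}\|$. Strong convexity gives $m^2\le2\mathcal E_k/(\mu n)$. Take
$$z_t=y_{\min\{t,t^*\}}-y_{t^*}\mathbf 1[t\ge t^*].$$
This path equals $y_t$ before $t^*$ and $0$ from then on. It is admissible with slack $m$, and $\mathcal L(z)\ge\|y_n\|^2-m^2$. Hence
$$\|y_n\|^2\le4\mathcal E_k/(\mu n)+\mathrm{Err}.\tag{10}$$

Add (8), (9) and (10) with weights $1$, $\frac18$ and $4\lambda$:
$$(1+4\lambda)\|y_n\|^2+\frac{V_k^2}{64\ell^2}\le\|y_0\|^2-\eta\mathcal E_k+2\,\mathrm{Err}.$$
Substitute the value of $\mathrm{Err}$ and use $\frac12\le(1+4\lambda)^{-1}\le1-2\lambda$. For a universal constant $C_1$,
$$\|x_0^{k+1}\|^2\le(1-2\lambda)\|x_0^k\|^2-\frac\eta4\mathcal E_k-\frac{V_k^2}{256\ell^2}+C\eta\theta Z_k+C_1\ell^3\eta^2N_k .\tag{11}$$

**Step 4: Unrolling.** Define $\Phi_k=\|x_0^k\|^2+8C_1\ell^3\eta^2N_k$. Add $8C_1\ell^3\eta^2$ times (5) to (11).

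The coefficient of $N_k$ becomes $7C_1\ell^3\eta^2\le(1-\lambda)\,8C_1\ell^3\eta^2$. By (7) and (2), the term containing $\Gamma_k$ is at most $\frac\eta8\mathcal E_k+\eta Z_k$. Therefore
$$\Phi_{k+1}+\frac\eta8\mathcal E_k\le(1-\lambda)\Phi_k+C\eta\theta n\beta^2+J_k,$$
where
$$J_k=\alpha U_k^2-\lambda\|x_0^k\|^2-\frac{V_k^2}{256\ell^2},\qquad\alpha=C\eta\theta\tau H^2\le\frac c{\ell^4}.$$

We check that $\sum_{k\le k'}(1-\lambda)^{k'-k}J_k\le0$ for every $k'$. If $\lambda\ell\ge1$, then $U_k^2\le2\|x_0^k\|^2+2V_k^2$, so every $J_k\le0$. If $\lambda\ell<1$, then $U_k^2\le\ell\sum_{r<\ell}V_{k-r}^2$ and $(1-\lambda)^{-\ell}\le e^2$. Thus
$$\sum_{k\le k'}(1-\lambda)^{k'-k}U_k^2\le e^2\ell^2\sum_{k\le k'}(1-\lambda)^{k'-k}V_k^2,$$
and the claim follows from $\alpha\le c/\ell^4$.

For $k'\ge K/2$, we have $(1-\lambda)^{k'}\le e^{-2\Lambda}$. Moreover,
$$e^{-2\Lambda}\Phi_1\le\frac{G^2}{\mu^2T^2}+\frac{C\ell^3\eta^2G^2}{K^2}\le\frac{C\beta^2}\mu .$$
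Unrolling the recursion therefore gives
$$\Phi_{k'+1}+\frac\eta8\sum_{k\le k'}(1-\lambda)^{k'-k}\mathcal E_k\le\frac{C\theta\beta^2}\mu\qquad(K/2\le k'\le K).\tag{12}$$

Taking $k'=K$ yields $\mu\|x_T\|^2\le C\theta\beta^2$.

For the tail gap, split the epochs $k>K/2$ into $O(\lambda K)$ blocks of at most $1/\lambda$ consecutive epochs. Applying (12) at the end of each block gives $\sum_{k>K/2}\mathcal E_k\le CT\theta\beta^2$.

It remains to pass from $y_t$ to $x_t^k$. Assumption 2.1 implies
$$\Delta(y+u)+\Delta(y-u)\le2\Delta(y)+\frac1n\sum_i\|u\|_i^2.$$
Since $\Delta\ge0$, inequality (4) gives $\Delta(x_t^k)\le2\Delta(y_t)+\beta^2$. Hence $\bar\Delta\le C\theta\beta^2$. Substituting $\beta^2=C\Lambda^4\tau G^2/(\mu^2T^2)$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

For $\eta\le1/(2L)$ and all $x,u$, smoothness gives
$$F(x-\eta u)\le F(x)-\frac\eta2\|\nabla F(x)\|^2-\frac\eta4\|u\|^2+\frac\eta2\|u-\nabla F(x)\|^2.\tag{13}$$
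Let $i_t$ be the index used at time $t$. Summing (13) along the run gives $\sum_t\|\nabla f_{i_t}(x_t)\|^2\le4\Delta_0/\eta+2TG^2$. By Cauchy–Schwarz, any two iterates are within distance $\eta Ge^\Lambda$.

**Step 1: The error of one split.** Identify each call having $|S|\ge2$ with the interval $I$ of times it occupies. Write $x_I=x_{\min I}$, and let $\chi_I$ equal $1$ on the first half of $I$ and $-1$ on the second. Define the $L$-Lipschitz map
$$e_I(x)=\frac1{|I|}\sum_j\epsilon_j\big(\nabla f_{a_j}(x)-\nabla f_{b_j}(x)\big).$$
The mean gradients over $S_1$ and $S_2$ differ from the mean over $S$ by $e_I$ and $-e_I$, respectively. Consequently,
$$\nabla f_{i_t}=\nabla F+\sum_{I\ni t}\chi_I(t)\,e_I .$$

The point $x_I$ is known before the signs of the call are drawn. Take an $\eta G$-net of the ball of radius $\eta Ge^\Lambda$ around $x_I$, with at most $(3e^\Lambda)^d$ points.

Apply Lemma 2.3 to the endpoint of the walk with $\nu=C\Lambda$. Apply it also to the signs at each net point $x$ with $\nu=Cd\Lambda$. There, the coefficient of each sign in $|I|(e_I(x)-e_I(x_I))$ has norm at most $4\min\{G,L\|x-x_I\|\}$. With probability at least $1-\delta$, for all calls and all $x$ in the corresponding ball,
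$$|I|\,\|e_I(x_I)\|\le C\Lambda\sqrt d\,G,$$
$$\|e_I(x)-e_I(x_I)\|^2\le C\Lambda^2d\Big(\frac{\min\{G,L\|x-x_I\|\}^2}{|I|}+\eta^2L^2G^2\Big).\tag{14}$$

**Step 2: Shifted iterates.** Put
$$y_t=x_t+\eta\sum_{s<t}\sum_{I\ni s}\chi_I(s)\,e_I(x_I).$$
Completed calls contribute zero, and at most $\ell$ calls are unfinished. So $\|y_t-x_t\|\le\beta:=C\Lambda^2\eta\sqrt d\,G$.

We have $y_{t+1}=y_t-\eta u_t$, where $u_t=\nabla F(y_t)+\zeta_t$ and
$$\zeta_t=\nabla F(x_t)-\nabla F(y_t)+\sum_{I\ni t}\chi_I(t)\big(e_I(x_t)-e_I(x_I)\big).$$

For $t\in I$, we have $\|x_t-x_I\|\le2\beta+\eta\sum_{s\in I}\|u_s\|$. Insert this into (14), and use $\min\{G,a+b\}^2\le2a^2+2Gb$ for $a,b\ge0$:
$$\|e_I(x_t)-e_I(x_I)\|^2\le C\Lambda^2d\Big(L^2\beta^2+\frac{\eta LG}{|I|}\sum_{s\in I}\|u_s\|\Big).$$
Each time lies in exactly $\ell$ intervals. By Cauchy–Schwarz and then AM–GM,
$$\sum_t\|\zeta_t\|^2\le C\Lambda^4d\Big(TL^2\beta^2+\eta LG\sum_t\|u_t\|\Big)\le\frac12\sum_t\|u_t\|^2+CT\Lambda^8(\eta LdG)^2 .$$

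Now sum (13) along $(y_t)$, noting that $y_0=x_0$. The terms in $\|u_t\|^2$ cancel, leaving
$$\sum_{t<T}\|\nabla F(y_t)\|^2\le2\Delta_0/\eta+CT\Lambda^8(\eta LdG)^2 .$$
The theorem follows from $\|\nabla F(x_t)\|^2\le2\|\nabla F(y_t)\|^2+2L^2\beta^2$. ∎

## Appendix D. Technical Lemmas

### D.1 Proof of Lemma 2.3

Let $\tilde v_j=(v_j/2G,\mathbf e_j)$, where $\mathbf e_j$ is the $j$th basis vector of $\mathbb R^m$. Let $X_j=\sum_{j'<j}\epsilon_{j'}\tilde v_{j'}$. Before truncation, the conditional mean of $\epsilon_j$ is $-\langle X_j,\tilde v_j\rangle/(4\Lambda)$.

Let $E_j$ be the event that none of the first $j$ draws is truncated. We show by induction that
$$\mathbb E\big[e^{\langle a,X_j\rangle}\mathbf 1_{E_j}\big]\le e^{2\Lambda\|a\|^2}\qquad\text{for all }a.\tag{15}$$
The event $E_{j+1}$ is decided before $\epsilon_j$ is drawn. Put $a'=a-\langle a,\tilde v_j\rangle\tilde v_j/(4\Lambda)$. Hoeffding's lemma gives
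$$\mathbb E\big[e^{\langle a,X_{j+1}\rangle}\mathbf 1_{E_{j+1}}\big]\le e^{\langle a,\tilde v_j\rangle^2/2}\,\mathbb E\big[e^{\langle a',X_j\rangle}\mathbf 1_{E_j}\big].$$
Since $\|\tilde v_j\|^2\le2\le4\Lambda$, we have $2\Lambda\|a'\|^2+\frac12\langle a,\tilde v_j\rangle^2\le2\Lambda\|a\|^2$. This proves (15).

Markov's inequality with $a=\pm(v_j/2G,0)$ gives $\Pr(E_j\setminus E_{j+1})\le2e^{-2\Lambda}$. Summing over $j$ proves the first claim.

For the second claim, let $g$ be a standard Gaussian vector. For every nonzero matrix $B$, with singular values $s_j$,
$$\mathbb E\exp\frac{\|Bg\|^2}{4\|B\|_F^2}=\prod_j\Big(1-\frac{s_j^2}{2\|B\|_F^2}\Big)^{-1/2}\le\sqrt2.\tag{16}$$
Set $b=1/(8\Lambda\|A\|_F^2)$ and write $e^{b\|AX\|^2/2}=\mathbb E_g\,e^{\sqrt b\langle A^\top g,X\rangle}$. Then (15) and (16) give $\mathbb E[e^{b\|AX\|^2/2}\mathbf 1_{E_m}]\le\sqrt2$. Apply Markov's inequality. ∎

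### D.2 Proof of Lemma B.1

**Convex components.** For every real $s$,
$$0\le h_i(y+su)\le h_i(y)+s\langle g_i(y),u\rangle+\tfrac{s^2}2\|u\|_i^2 .$$
The discriminant gives $|\langle g_i(y),u\rangle|\le p_i(y)\|u\|_i$. Taking $s=1$ then gives $p_i(y+u)\le p_i(y)+\|u\|_i$. This proves (a).

Part (b) holds with equality. Part (c) follows from (a), since $h_i=p_i^2/2$. For (d), subtract the second of the following inequalities from the first:
$$h_i(y)\le h_i(x)+\langle g_i(x),y-x\rangle+\gamma^2/2,\qquad h_i(z)\ge h_i(x)+\langle g_i(x),z-x\rangle .$$

**General components.** Parts (a) and (d), and the first claim of (c), follow from Assumption 2.1 and $g_i(0)=0$. Part (b) follows from $L\|y\|^2\le2\kappa\Delta(y)$ and the convexity of $F$. Finally,
$$q_i(y',z')-q_i(y,z)=\langle g_i(y')-g_i(y),y'-z'\rangle+\langle g_i(y),(y'-y)-(z'-z)\rangle,$$
which has absolute value at most $\gamma(P+\gamma)+P\gamma$. ∎

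### D.3 Proof of Lemma B.2

To handle the early epochs, add fictitious epochs $1-\ell,\dots,0$ in which the iterate stays at $x_0$ and every $v_j$ is zero. Start them from a uniform permutation. Their signs are fair coins, so $\sigma_1$ is still uniform and the law of the algorithm is unchanged.

Condition on everything that precedes the signs of epoch $k-\ell$. This fixes $\bar x$.

**Step 1: A fixed array.** Define an averaging operator on arrays by
$$(\mathcal AW)(i,2j)=(\mathcal AW)(i,2j+1)=\tfrac12\big(W(i,j)+W(i,n-1-j)\big).$$
It preserves row sums. By induction, each row of $\mathcal A^rW$ is constant on dyadic intervals of length $2^r$. For $0\le r\le\ell$, set
$$S_r(W)=\sum_t(\mathcal A^rW)(\sigma_{k-r}(t),t),\qquad S_*(W)=\max_rS_r(W).$$
Then $S_\ell=\bar S$. Each $S_r$ is a positive linear functional with $S_r(1)=n$. All the $S_r$ agree on arrays that do not depend on $t$.

Fix $r\ge1$ and write $\tilde W=\mathcal A^{r-1}W$. The reordering rule gives $S_{r-1}(W)-S_r(W)=\sum_j\epsilon_j\omega_j$, where the signs are those of epoch $k-r$. For that epoch's $j$th pair $(a,b)$,
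$$\omega_j=\tfrac12\big[\tilde W(a,j)-\tilde W(a,n-1-j)-\tilde W(b,j)+\tilde W(b,n-1-j)\big].$$
These coefficients are determined before the signs are drawn. Cauchy–Schwarz and Jensen's inequality give $\sum_j\omega_j^2\le2S_r(W^2)$. By Lemma 2.3, except with probability $2\ell e^{-\nu}$,
$$\max_r|S_r(W)-\bar S(W)|\le\ell\sqrt{32\Lambda\nu\,S_*(W^2)}.\tag{17}$$

**Step 2: Covering the paths.** We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For a seminorm $|\cdot|$ on a Euclidean space and a standard Gaussian vector $g$, it states that the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E|g|)^2/\gamma^2)$ balls of $|\cdot|$-radius $\gamma$.

Use $(u_0,(u[I])_I)$ as coordinates for paths, and put $|u|=\max_{i,t}\|u_t\|_i$. By (3), $\mathcal Y(\rho)$ lies in the Euclidean ball of radius $\sqrt\ell\rho$.

If the coordinates are standard Gaussian, each $u_t$ is Gaussian with covariance at most $(\ell+1)I$. Applying (16) to the $n^2$ pairs $(i,t)$ gives $\mathbb E|u|^2\le C\ell^2\tau$. Hence $\mathcal Y(\rho)$ has a $\gamma$-net of logarithmic size at most $C\ell^3\tau\rho^2/\gamma^2$.

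**Step 3: Chaining.** This step is a localized chaining argument in the spirit of Srebro et al. (2010). Treat the families $z=0$ and $z\in\bar x+\mathcal Y(\rho)$ separately.

For $0\le j\le\ell$, let $\gamma_j=2^{1-j}\sqrt\tau\rho$. By Step 2, there is a set of at most $\exp(C\ell^34^j)$ pairs of paths that contains, for every $(y,z)$, a pair $(y^j,z^j)$ with $|y-y^j|+|z-z^j|\le\gamma_j$. For $j=0$, use the single constant pair $(\bar x,0)$ or $(\bar x,\bar x)$.

Let $W$ be either $Q$ or $P^2$. Let $P_j$ and $W_j$ be the corresponding arrays at $(y^j,z^j)$, and define entrywise
$$\hat W_j=W_j\,\mathbf 1[P_j\ge2\gamma_j].$$
We claim that $|\hat W_j-W|\le3\gamma_jP$ entrywise. Lemma B.1(a) gives $|P_j-P|\le\gamma_j$, and there are two cases:

- If the indicator is $1$, then $P\ge\gamma_j$. Lemma B.1(a,c) bounds the difference by $\gamma_j(2P+\gamma_j)\le3\gamma_jP$.
- If the indicator is $0$, then $P<3\gamma_j$. So $|W|\le P^2\le3\gamma_jP$.

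It follows that $|\hat W_j-\hat W_{j-1}|\le9\gamma_jP$.

The array $\hat W_j-\hat W_{j-1}$ takes at most $\exp(C\ell^34^j)$ values as $(y,z)$ varies. Apply (17) to all of them with $\nu=C\Lambda^34^j$. For large enough $C$, the total failure probability is at most $e^{-3\Lambda}$. Outside this event, for all $j\ge1$ and all $r$,
$$|(S_r-\bar S)(\hat W_j-\hat W_{j-1})|\le C\Lambda^3\rho\sqrt{\tau S_*(P^2)} .$$

At the start of the chain, $\hat W_0$ does not depend on $t$, so $(S_r-\bar S)(\hat W_0)=0$. At the end, for every $r$,
$$|S_r(W-\hat W_\ell)|\le3\gamma_\ell\sqrt{nS_*(P^2)}\le6\rho\sqrt{\tau S_*(P^2)}.$$
Summing along the chain gives, with $H=C\Lambda^4$,
$$\max_r|S_r(W)-\bar S(W)|\le H\rho\sqrt{\tau S_*(P^2)} .$$
For $W=P^2$, the AM–GM inequality yields $S_*(P^2)\le\Sigma$. The case $W=Q$ then gives the second claim. ∎

### D.4 Proof of Lemma B.3

For each dyadic interval $I$, let $t(I)$ be the earliest minimizer of $\Delta(y_t)$ on $I$. Attach the point $y_{t(I)}$ to the node $I$ of the dyadic tree.

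For $|I|\ge2$, the time $t(I)$ is either $t(I^-)$ or $t(I^+)$. So the two edges below $I$ have lengths $0$ and $b_I:=\|y_{t(I^+)}-y_{t(I^-)}\|$.

Take any increasing sequence of leaves. Consecutive leaves are joined by tree paths with at most $2\ell$ edges. Each edge lies on at most two of these paths, because the sequence enters and leaves each subtree at most once. By Cauchy–Schwarz,
$$V(y_0,\dots,y_{n-1})^2\le4\ell\sum_{|I|\ge2}b_I^2\le4\ell^2\sum_{|I|=2^r}b_I^2$$
for some $r\in\{1,\dots,\ell\}$.

For each $I$ of size $2^r$, set $z_t=y_{t(I^-)}$ when $t(I^-)\le t<t(I^+)$. At all other times, including $t=n-1$, set $z_t=y_t$. This is a time change.

The frozen stretch inside $I$ contributes at most $|I|\,\Delta(y_{t(I^-)})\le2\sum_{t\in I^-}\Delta(y_t)$ to $\sum_t\Delta(z_t)$. This proves the first inequality.

On each frozen stretch, the terms of $\mathcal L(z)$ telescope to $b_I^2$. Every other term equals $\|y_{t+1}-y_t\|^2$. Therefore
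$$\mathcal L(z)\ge\sum_{|I|=2^r}b_I^2+\|y_n-y_{n-1}\|^2 .$$
The second inequality now follows from $V(y_0,\dots,y_n)\le V(y_0,\dots,y_{n-1})+\|y_n-y_{n-1}\|$. ∎
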